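\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tha}{\hat{\theta}^{(a)}}
\newcommand{\ths}{\hat{\theta}^{(s)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{IC-SquareCB}}

\title{\LARGE The Minimax Regret of Linear Stochastic Bandits\\ at Every Channel Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When rewards are observed in one place and decisions are taken in another, the link between the two can limit how fast a bandit algorithm learns. Mitra, Hassani, and Pappas modeled this by a $d$-dimensional linear bandit in which an agent sends encoded parameter estimates to a server at $B$ bits per round. They obtained regret $O(d\sqrt{T}\log T)$ when $B\geq 6d$ and every action set contains the unit sphere. We determine the minimax regret up to absolute constants, for arbitrary adaptively chosen action sets and for every $B>0$, including capacities far below one bit per round. For $d\geq2$, $T\geq d^2$, and parameters and actions in the unit ball, it equals
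\[
\Theta\left(\min\left\{T,\ d\sqrt{T\log(eT/d^2)}+\frac{d}{B}\right\}\right).
\]
The critical capacity is therefore one bit every $\sqrt{T\log(eT/d^2)}$ rounds. Our algorithm combines (i) a deterministic encoder that corrects the server's estimate one direction at a time, and (ii) a schedule that lets coarser estimates act while finer ones wait for the channel. The bounds are also tight in the norms of the parameter and the actions. Finally, for changing action sets of rank $k$ and $BT\geq d$, we show that the term $d/B$ becomes $\sqrt{kd}/B$.
\end{abstract}

\section{Introduction}
In many distributed learning systems, the device that collects the data reaches the decision-maker only through a narrow uplink. For sequential problems, a narrow link does two kinds of harm. It distorts what the decision-maker learns, and it makes the information arrive late, while decisions still have to be taken.

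Mitra, Hassani, and Pappas \cite{mitra} proposed a linear bandit model for this situation. A server picks actions from sets that may change over time. An agent observes the actions and their noisy rewards, and sends back encoded estimates of the unknown parameter $\theta_*\in\R^d$ at $B$ bits per round. Their main theorem gives regret $O(L^2d\sqrt{T}\log(dLT))$ over $T$ rounds, where $L$ bounds the norm of the actions. It requires $B\geq 6d$, and that every action set contain the unit sphere. They conjectured that $B=\Omega(d)$ is necessary for order-optimal regret, and asked what regret can be achieved with a given communication budget.

Other work has achieved lower rates in related models. Hanna, Yang, and Fragouli \cite{hanna} quantize the rewards, and preserve the regret of the underlying algorithm with about three bits per round on average. Salgia and Zhao \cite{salgia} use $O(d\log T)$ bits in total when the action set is the unit ball. The closest result to ours is due to Lau, McMorrow, Jamieson, and Scarlett \cite{lau}, who allow one bit per batch of $1/B$ rounds. For a \emph{fixed} action set, they prove an upper bound $\tilde{O}(d\sqrt{T}+d/B)$ and a lower bound that matches it up to logarithmic factors in $d$ and $T$. The algorithms of \cite{mitra,salgia,lau} all rely on exploratory actions that remain available from round to round. This leaves the following question.

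\vspace{1mm}
\textit{What is the exact order of the minimax regret at capacity $B$, when the action sets are arbitrary and change over time?}

\vspace{1mm}
We answer it through the contributions below.

$\bullet$ \textbf{Algorithmic Contributions.} We give an algorithm, Information-Constrained \texttt{SquareCB} (\alg), with two main components. The first is an encoder that sends a single integer whenever the server's uncertainty in some direction exceeds four times that of the agent. The times and directions of these corrections are determined by the past actions, so they cost no bits. A potential argument shows that the total length of the codewords is of the order of the log-determinant bound on their number, even against an adversary who aligns the actions with the quantization error. The second component is a schedule for several copies of this encoder, with geometrically increasing bit budgets. Each round is played by the most accurate copy that is not waiting for the channel. This schedule removes every logarithmic factor in $d$ and $T$ from the cost of communication.

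$\bullet$ \textbf{Theoretical Contributions.} Let $\|\theta_*\|_2\leq M$, $d\geq2$, and $T\geq d^2$. Theorems \ref{thm:upper} and \ref{thm:lower} show that for every $B>0$ the minimax regret is, up to absolute constants,
\begin{equation}
\min\left\{T,\ d\sqrt{T\log\left(\frac{eLM\sqrt{T}}{d}\right)}+\frac{d}{B}\log(1+LM)\right\}.
\label{eq:headline}
\end{equation}
Relative to the main theorem of \cite{mitra}, for fixed $L$ and $M$, the required capacity falls from $6d$ to less than $1/\sqrt{T}$. The sphere assumption disappears, the regret improves by a factor of order at least $\sqrt{\log T}$, and its dependence on $L$ becomes logarithmic. Our agent transmits only encoded estimates, so the conjecture of \cite{mitra} fails in its original model. Relative to \cite{lau}, we allow adversarially changing action sets, and we leave no logarithmic gap in either term. The agent in \cite{lau} keeps no memory across batches, and their first algorithm needs only finite noise variance. Like \cite{mitra}, we use an agent with memory and assume subgaussian noise, so we do not recover those two features.

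Both theorems also cover action sets of low rank. For instance, with two actions per round and $BT\geq d$, the cost of the channel is $\Theta(\sqrt{d}/B)$; see Corollary \ref{cor:small}.

\textbf{Further Related Work.} Several of our ingredients are borrowed. Encoding the difference between the agent's and the server's estimates is the approach of \cite{mitra}. Filtering with quantized innovations \cite{ribeiro} and triggering transmissions by a variance test \cite{trimpe} are established ideas in remote estimation. Counting updates through a determinant goes back to the rarely switching algorithm of \cite{abbasi}. We also use uncertainty-weighted regression, as in \cite{he}, and the method of mixtures \cite{pena,abbasi}. Given an estimate, our server acts by a variant of the log-determinant barrier rule of Foster, Gentile, Mohri, and Zimmert \cite{foster}, which extends \texttt{SquareCB} \cite{squarecb}. That rule already yields regret $O(d\sqrt{T\log T})$ without a channel. Handing a round to a copy that is not waiting is a device from learning with delays \cite{joulani}, and separate estimates for separate scales appear in \cite{auer,liu}. In our problem the delays are created by the copies themselves, which compete for one channel.

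On the side of lower bounds, the unconstrained rate $\Omega(d\sqrt{T\log T})$ for changing action sets and $T\geq d^{2+\epsilon}$ is due to Li, Wang, and Zhou \cite{li}. Our hard instances adapt their idea of revealing the parameter scale by scale. The bound $\Omega(\min\{T,d/B\})$ is due to \cite{lau}. For linear-quadratic control, the total number of bits needed for low regret is studied in \cite{han}.

\textbf{Notation.} We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, $A'$ for the transpose, and $\|x\|_A=\sqrt{x'Ax}$. The symbol $\preccurlyeq$ denotes the semidefinite order, and $[n]=\{1,\ldots,n\}$. Logarithms are natural, and entropies are measured in bits.

\section{Model and Problem Formulation}
\label{sec:model}
In round $t\in[T]$, the server is shown a nonempty compact set $\A_t\subset\R^d$ and picks $a_t\in\A_t$, possibly at random. The agent observes $a_t$ and the reward
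\[
y_t=\ip{\theta_*}{a_t}+\eta_t .
\]
The set $\A_t$ may depend on $\theta_*$ and on everything that happened before round $t$. Let $\mathcal{F}_t$ be the history up to and including $\A_t$, and let $\mathcal{G}_t$ include $a_t$ as well. The noise is conditionally $1$-subgaussian: $\E[e^{\alpha\eta_t}\mid\mathcal{G}_t]\leq e^{\alpha^2/2}$ for all $\alpha\in\R$. The regret is
\[
R_T=\E\left[\sum_{t=1}^T r_t\right],\qquad r_t=\max_{a\in\A_t}\ip{\theta_*}{a-a_t}.
\]
As usual, selections of maximizers are taken to be measurable.

\textbf{Communication constraints.} A channel of capacity $B>0$ offers $\lfloor Bt\rfloor-\lfloor B(t-1)\rfloor$ \emph{slots} at the end of round $t$. Each slot carries one bit from the agent to the server without error. For integer $B$ this is the channel of \cite{mitra}, and for $B=1/n$ it carries one bit every $n$ rounds. Slots cannot be saved for later. There is no symbol for silence, so timing conveys no extra information. The server's action is a function of the action sets and bits it has seen, and of a random seed.

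Our algorithm obeys the additional restriction of \cite{mitra} that messages encode estimates rather than rewards. Each of its codewords is a function of a current least-squares estimate and of quantities that the server already knows. Its agent is deterministic and never sees the action sets. Our lower bound holds for a wider class of policies, in which the bits are arbitrary functions of the observed rewards, the actions, the action sets shown so far, and the server's seed.

\textbf{Challenges.} Without the unit sphere, the server cannot make the design matrix well conditioned, and the least-squares estimate can move by a large amount at any time. One could resend the estimate whenever the determinant of the design matrix doubles. However, this can happen on the order of $d\log T$ times, and each message has $d$ coordinates. Moreover, at low capacity every message occupies the channel for many rounds. Even with only $O(d\log T)$ bits in total, charging unit regret to these rounds gives $O(d\log T/B)$, which is larger than the second term of \eqref{eq:headline}.

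\begin{assumption}
\label{ass:main}
We have $T\geq d^2$. For known $L,M\geq1$ and $k\in[d]$, the following hold in every round:
\begin{enumerate}
\item[(i)] $\ip{\theta_*}{a-\tilde a}\leq1$ for all $a,\tilde a\in\A_t$.
\item[(ii)] $\|\theta_*\|_2\leq M$, and $\|a\|_2\leq L$ for all $a\in\A_t$.
\item[(iii)] The span of $\A_t$, which may change with $t$, has dimension at most $k$.
\end{enumerate}
\end{assumption}
The main case is $k=d$. Then (iii) is vacuous, and what remains are the assumptions of \cite{mitra} without the sphere condition. Throughout, we use
\begin{equation}
\Lambda=\log\left(\frac{eLM\sqrt{T}}{d}\right),\qquad G=LM\sqrt{\frac{k}{d}},\qquad n=\left\lceil\frac1B\right\rceil .
\label{eq:notation}
\end{equation}
Note that $\Lambda\geq1$ and $\log(1+G)\leq\Lambda$. Since $Bn\geq1$, any $n$ consecutive rounds contain a slot.

\section{Information-Constrained Learning with Scalar Corrections}
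\label{sec:algo}
The algorithm runs $J$ \emph{layers}. Each layer has its own estimates and its own queue of bits, and uses only the data from the rounds assigned to it. Put
\[
b_1=\lceil 8d\log(1+G)\rceil,\qquad b_j=2^{j-1}b_1,\qquad J=\min\{j\geq1: b_j\geq 2d\Lambda\}.
\]
Layer $j$ may send at most $12b_j$ bits over the whole horizon. It is tuned for $T_j$ rounds, where $T_J=T$ and $T_j=T\wedge 48nb_j$ for $j<J$. Its other parameters are
\begin{equation}
\sigma_j^2=1\vee\frac{T_jL^2M^2}{d\,b_j\,(e^{b_j/d}-1)},\qquad \gamma_j=\frac{2}{5\sigma_j}\sqrt{\frac{kT_j}{b_j}} .
\label{eq:params}
\end{equation}
Informally, layer $j$ behaves as if the noise level were $\sigma_j$. This slows its learning to a pace that its budget can describe. We first explain a single layer, and then the schedule.

$\bullet$ \textbf{Directional Encoding at the Agent.} A layer keeps a weighted ridge estimate $\tha$ with design matrix $V$, a server estimate $\ths$, and a matrix $Q$. Algorithm \ref{algo:enc} updates them. We call one execution of it a \emph{step}, and an execution of lines 5--8 a \emph{correction}.

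\begin{algorithm}[H]
\caption{One Step of the Encoder of Layer $j$}
\label{algo:enc}
\begin{algorithmic}[1]
\Statex \hspace{-5mm}\textbf{State before the first step:} $V=V_0=(b_j/M^2)I_d$, \ $Q=2V_0^{-1}$, \ $\tha=\ths=0$.
\State Set $\omega_t=\sigma_j\vee\|a_t\|_{V^{-1}}$, \ $x_t=a_t/\omega_t$, \ and $\tilde y_t=y_t/\omega_t$.
\State Update $V\gets V+x_tx_t'$, and then $\tha\gets\tha+V^{-1}x_t\big(\tilde y_t-\ip{x_t}{\tha}\big)$.
\State Let $\nu$ be the largest eigenvalue of $QV$.
\If{$\nu>4$}
\State Choose $w$ with $QVw=\nu w$ and $w'Vw=1$, by a fixed rule known to both parties.
\State Compute $z_t=w'V(\tha-\ths)$, and round it to a nearest integer $\hat z_t$.
\State Update $\ths\gets\ths+\hat z_tw$ and $Q\gets Q-(\nu-2)ww'$.
\State Output the codeword made of $|\hat z_t|$ ones, a zero, and a sign bit.
\EndIf
\end{algorithmic}
\end{algorithm}

\textbf{Main Ideas.} One may think of $V^{-1}$ as the agent's uncertainty about $\theta_*$, and of $Q$ as the server's. Observations shrink the former, and corrections shrink the latter. An observation changes $V$ by a matrix of rank one, so it can make the server fall too far behind in only one direction. A single coordinate of the innovation $\tha-\ths$ then restores the balance. An individual $z_t$ may be large, which is why the code has variable length. We will only need to control $\sum_tz_t^2$.

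\textbf{Decoding at the Server.} The matrices $V$ and $Q$ depend only on the actions assigned to the layer. Hence the server knows when a correction occurs, and it knows $w$. The code is prefix-free, so the server recognizes the end of the codeword, recovers $\hat z_t$, and updates its own copy of $\ths$.

$\bullet$ \textbf{Decision-Making at the Server.} Suppose that layer $j$ is to play round $t$. If some $a\in\A_t$ has $\|a\|_{V^{-1}}>\sigma_j$, the server plays such an action; we call this a \emph{probing step}. Otherwise it takes a \emph{design step}. Following \cite{foster}, it draws $a_t$ from a distribution $p$ on $\A_t$ that maximizes
\begin{equation}
\E_{a\sim p}\ip{\ths}{a}+\frac1{\gamma_j}\log\det\big(\E_{a\sim p}[aa']\big),
\label{eq:design}
\end{equation}
where the determinant is taken on the span of $\A_t$.

$\bullet$ \textbf{Sharing the Channel.} Rounds go to the highest layer that is not waiting, and slots go to the lowest layer that is. Algorithm \ref{algo:main} gives the details.

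\begin{algorithm}[H]
\caption{Information-Constrained \texttt{SquareCB} (\alg)}
\label{algo:main}
\begin{algorithmic}[1]
\Statex \hspace{-5mm}\textbf{Initially:} all queues are empty, and no layer is retired.
\For{$t\in[T]$}
\State Assign the round to the largest $j\in[J]$ whose queue is empty, or to $j=0$ if there is none.
\If{$j=0$ or layer $j$ is retired}
\State The server plays any action, and the reward is discarded.
\Else
\State The server takes a probing or design step for layer $j$, and the agent runs Algorithm \ref{algo:enc}.
\State If a codeword is produced, the agent appends it to queue $j$. If this would bring the total output of the layer above $12b_j$ bits, only the prefix that fits is appended, and the layer is \emph{retired}.
\EndIf
\State If the round has a slot, the agent sends the first bit of the nonempty queue of smallest index, if there is one. All remaining slots carry zeros, which the server ignores.
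\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[\textbf{The Two Parties Stay Synchronized}]
\label{rem:sync}
Queue $j$ is nonempty exactly when the latest codeword of layer $j$ has not been received in full and fewer than $12b_j$ bits of that layer have arrived. Once its queue is empty, the layer is retired exactly when that codeword is still incomplete. By induction on $t$, the server can therefore determine the assignment of each round and the origin of each bit. A layer takes a step only after all its earlier codewords have arrived, so both copies of $\ths$ agree at the start of every step.
\end{remark}

\begin{remark}[\textbf{Computation}]
A step of the encoder requires one generalized symmetric eigenvalue computation in dimension $d$. It uses neither a covering of the ball nor shared randomness. The objective \eqref{eq:design} is concave in $p$; see \cite{foster} for solvers for problems of this type.
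\end{remark}

\section{Analysis of the \alg\ Algorithm}
\label{sec:analysis}
With $\Lambda$ and $G$ as in \eqref{eq:notation}, the algorithm has the following guarantee.

\begin{theorem}[\textbf{Regret of \alg}]
\label{thm:upper}
There is an absolute constant $C$ such that, under Assumption \ref{ass:main} and for every $B>0$, \alg\ satisfies
\[
R_T\leq C\left(\sqrt{kdT\Lambda}+\frac dB\log(1+G)\right).
\]
In particular, for unrestricted action sets ($k=d$),
\[
R_T\leq C\left(d\sqrt{T\Lambda}+\frac dB\log(1+LM)\right).
\]
On every run, at most $216\,d\Lambda$ slots carry bits that the server uses.
\end{theorem}

\textbf{Discussion.} The first term is the minimax rate without a channel. The second is independent of the horizon. Thus, for $L=M=1$, a link of any fixed positive capacity adds only $O(d/B)$ to the bound, however long the algorithm runs. This is the time it takes to send a constant number of bits per coordinate of $\theta_*$. The later and finer bits still have to be sent, but the time spent waiting for them costs no more than this in total.

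\textbf{Outline of the proof.} There are three steps, and Appendix \ref{app:upper} contains the details.

$\bullet$ \textbf{Step 1.} The priority rule ensures that no layer receives more rounds than it was tuned for.

\begin{lemma}[\textbf{Load of a Layer}]
\label{lem:load}
On every run, at most $12nb_1$ rounds are assigned to $j=0$, and at most $T_j$ rounds are assigned to each layer $j\in[J]$.
\end{lemma}

$\bullet$ \textbf{Step 2.} The central step is the analysis of the encoder. It uses the potential
\begin{equation}
\Phi=\|\theta_*-\tha\|_V^2+\|\tha-\ths\|^2_{(Q-V^{-1})^{-1}} .
\label{eq:potential}
\end{equation}
When an observation arrives, a multiple of the squared regression residual leaves the first summand and enters the second, and the two contributions cancel. What remains has an exponential moment that is bounded regardless of the current errors. A correction, in turn, lowers $\Phi$ by at least $z_t^2/7-1/4$. This controls both the length of the codewords and the quality of the server's predictions.

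\begin{lemma}[\textbf{Bits and Predictions}]
\label{lem:enc}
Layer $j$ is retired with probability at most $e^{-b_j}$. Moreover, let $\rho_t=\ip{x_t}{\theta_*-\ths}$ if round $t$ is a step of layer $j$, with $\ths$ taken at the start of the step, and let $\rho_t=0$ otherwise. Then $\E\sum_{t=1}^T\rho_t^2\leq25b_j$.
\end{lemma}

$\bullet$ \textbf{Step 3.} The decision rule converts prediction error into regret.

\begin{lemma}[\textbf{Regret of a Layer}]
\label{lem:layer}
The expected regret over the rounds assigned to layer $j\in[J]$ is at most $12\sigma_j\sqrt{kT_jb_j}+T_je^{-b_j}$.
\end{lemma}

It remains to sum over the layers. The load $T_j$ grows linearly in $b_j$, whereas the error per round caused by $\sigma_j>1$ decays exponentially in $b_j/d$. The resulting series is bounded independently of $J$.

\section{A Matching Lower Bound}
\label{sec:lower}
We now show that no policy improves on Theorem \ref{thm:upper}, or on the trivial bound $R_T\leq T$, by more than a constant factor.

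\begin{theorem}[\textbf{Minimax Lower Bound}]
\label{thm:lower}
Let $d\geq2$, $k\in[d]$, $T\geq d^2$, $L,M\geq1$, and $B>0$. Suppose that $G\geq1$, which always holds when $k=d$, or that $BT\geq d$. For every policy, there are a parameter and a deterministic sequence of finite action sets satisfying Assumption \ref{ass:main} such that, under independent standard Gaussian noise,
\[
R_T\geq c\,\min\left\{T,\ \sqrt{kdT\Lambda}+\frac dB\log(1+G)\right\},
\]
where $c>0$ is an absolute constant. For $k=1$, the action sets have at most two elements.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Taking $k=d$ in Theorems \ref{thm:upper} and \ref{thm:lower} gives \eqref{eq:headline}.

\textbf{Discussion.} Let $k=d$ and $L=M=1$, and put $B_*=1/\sqrt{T\log(eT/d^2)}$. If $B\geq B_*$, the minimax regret is within a constant factor of its value without a channel. If $B/B_*\to0$ and $T/d^2\to\infty$, the ratio of the two is unbounded. The dimension enters $B_*$ only through the logarithm, because the cost of learning and the cost of communicating both grow linearly in $d$. The sphere assumption of \cite{mitra} would not remove the term $d/B$; see Remark \ref{rem:sphere}.

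\section{Low-Rank Action Sets Reduce the Cost of the Channel}
\label{sec:small}
In many applications, each round offers only a few candidates, although their features range over all of $\R^d$ as time passes. Our theorems quantify how much this structure helps.

\begin{corollary}
\label{cor:small}
Let $L=M=1$, $d\geq2$, $T\geq d^2$, and $BT\geq d$. The minimax regret over action sets of rank at most $k$ is
\[
\Theta\left(\sqrt{kdT\log(eT/d^2)}+\frac{\sqrt{kd}}{B}\right).
\]
Over action sets with at most two elements, it is $\Theta\big(\sqrt{dT\log(eT/d^2)}+\sqrt d/B\big)$.
\end{corollary}
\begin{proof}
Here $G=\sqrt{k/d}\leq1$, so $\log(1+G)$ is of order $G$. Also, $\Lambda$ is of order $\log(eT/d^2)$. Both terms in Theorem \ref{thm:lower} are at most $T$, because $\Lambda\leq\sqrt T/d$ and $BT\geq d$. The first claim follows from the two theorems. For the second, use Theorem \ref{thm:upper} with $k=2$ and Theorem \ref{thm:lower} with $k=1$.
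\end{proof}

\textbf{Discussion.} For a fixed set of $\mathrm{poly}(d)$ actions, \cite{lau} obtains regret $\tilde O(\sqrt{dT}+1/B+d^{3/2}/\sqrt B)$, in which the coefficient of $1/B$ is only polylogarithmic. Corollary \ref{cor:small} shows that this is no longer possible when the actions change, even if there are just two of them in each round. The two terms in the corollary balance at $B_*$ for every $k$.

\section{Conclusion and Future Directions}
We determined the minimax regret of linear stochastic bandits over a bit-constrained channel, up to absolute constants and jointly in $d$, $T$, $B$, $L$, and $M$. The channel contributes an additive term that does not depend on the horizon.

Several questions remain. First, our agent stores a running estimate, and we do not know whether the same rate is attainable with changing action sets by the memoryless agents of \cite{lau}. Second, the exact cancellation in \eqref{eq:potential} uses the linearity of the rewards, so generalized linear models need a further argument. Finally, our two parties stay synchronized because the channel makes no errors, and it would be useful to have a counterpart of \eqref{eq:headline} for noisy channels.

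\appendix
\section{Supporting Technical Results}
\label{app:support}
The three facts below are standard, or close to standard. We prove them in the forms that we need. The first is an instance of the method of mixtures \cite{pena}.

\begin{lemma}[\textbf{A Quadratic Exponential Moment}]
\label{lem:mgf}
If $\xi$ is $1$-subgaussian, $\mu\in\R$, and $D\geq1$, then
\[
\E\exp\left(\frac{\xi^2}{2}-\frac{(\xi+\mu)^2}{2D}\right)\leq\sqrt D .
\]
\end{lemma}
\begin{proof}
Let $N$ be an independent standard Gaussian variable. The expression inside the expectation equals
\[
e^{-\mu^2/(2D)}\,\E_N\exp\left(\Big(\sqrt{1-1/D}\,N-\mu/D\Big)\xi\right).
\]
This is a positive mixture of functions $e^{\alpha\xi}$. By Tonelli's theorem and subgaussianity, its expectation is at most its value for a standard Gaussian $\xi$. That value is $(2\pi)^{-1/2}\int e^{-(x+\mu)^2/(2D)}\,dx=\sqrt D$.
\end{proof}

\begin{lemma}[\textbf{Rank-One Updates}]
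\label{lem:rankone}
Let $A$ be positive definite, $u,x\in\R^d$, and $s\in\R$. Put $h=x'A^{-1}x$ and $A_+=A+xx'$. Then
\begin{align}
\|u-sA_+^{-1}x\|_{A_+}^2&=\|u\|_A^2+(s-\ip xu)^2-\frac{s^2}{1+h},\label{eq:r1}\\
\|u+sx\|_{A_+^{-1}}^2&=\|u\|_{A^{-1}}^2+s^2-\frac{(s-x'A^{-1}u)^2}{1+h}.\label{eq:r2}
\end{align}
\end{lemma}
\begin{proof}
The Sherman--Morrison formula gives $A_+^{-1}=A^{-1}-A^{-1}xx'A^{-1}/(1+h)$. Hence the left side of \eqref{eq:r1} equals $\|u\|_A^2+\ip xu^2-2s\ip xu+s^2h/(1+h)$. With $\alpha=x'A^{-1}u$, the left side of \eqref{eq:r2} equals $\|u\|_{A^{-1}}^2+2s\alpha+s^2h-(\alpha+sh)^2/(1+h)$. Rearranging gives both identities.
\end{proof}

The last fact is an uncentered variant of the key lemma of \cite{foster}.

\begin{lemma}[\textbf{Log-Determinant Barrier}]
\label{lem:design}
Let $\A\subset\R^d$ be nonempty and compact, with a span of dimension at most $k$, where $k\geq1$. Let $\hat\theta\in\R^d$ and $\gamma>0$. Then $\E_p\ip{\hat\theta}{a}+\gamma^{-1}\log\det\E_p[aa']$, with the determinant taken on the span, has a maximizer $p$ among distributions on $\A$. For all $\theta\in\R^d$ and $a^*\in\A$, every maximizer satisfies
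\[
\E_{a\sim p}\ip{\theta}{a^*-a}\leq\frac{2k}{\gamma}+\frac\gamma2\,\E_{a\sim p}\ip{\theta-\hat\theta}{a}^2 .
\]
\end{lemma}
\begin{proof}
The case $\A=\{0\}$ is trivial. Otherwise, use orthonormal coordinates on the span, and project $\theta$ and $\hat\theta$ onto it. The objective depends only on $(\bar a,H)=(\E_pa,\E_paa')$, which ranges over a compact convex set. It is upper semicontinuous, and finite at some point. Thus a maximizer exists, and its $H$ is invertible. At a maximizer, the derivative toward the point mass at $a^*$ is nonpositive, which gives
\[
\ip{\hat\theta}{a^*-\bar a}+\gamma^{-1}\|a^*\|_{H^{-1}}^2\leq k/\gamma .
\]
Put $\delta=\theta-\hat\theta$. The Cauchy--Schwarz and AM--GM inequalities give
\[
\ip{\delta}{a^*}\leq\frac1\gamma\|a^*\|_{H^{-1}}^2+\frac\gamma4\|\delta\|_H^2,\qquad
-\ip{\delta}{\bar a}\leq\|\delta\|_H\leq\frac1\gamma+\frac\gamma4\|\delta\|_H^2 .
\]
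Add the three inequalities, and use $k+1\leq2k$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

\subsection{The schedule}
\begin{proof}[Proof of Lemma \ref{lem:load}]
For the purpose of counting, let the channel continue to serve the queues after round $T$. Fix $0\leq j<J$, and consider a round $t$ assigned to $j$. Queue $j+1$ is nonempty at the start of this round. Let $t'\in\{t,\ldots,t+n-1\}$ be the first round from $t$ onward that has a slot. No bit leaves any queue before that slot, so queue $j+1$ is still nonempty when it occurs. The bit sent in round $t'$ therefore belongs to one of the layers $1,\ldots,j+1$. Charge round $t$ to this bit.

Each bit is charged at most $n$ times. Hence the number of rounds assigned to $j$ is at most $12n\sum_{i=1}^{j+1}b_i$. This equals $12nb_1$ for $j=0$, and is at most $48nb_j$ for $j\geq1$. Finally, no layer receives more than $T$ rounds.
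\end{proof}

\subsection{The encoder}
Fix a layer $j$, and abbreviate $b=b_j$, $\sigma=\sigma_j$, and $\gamma=\gamma_j$. Let $\mathcal{T}$ be the set of rounds in which it takes a step, and let $\mathcal{K}\subseteq\mathcal{T}$ be the set of rounds with a correction. The event $\{t\in\mathcal{T}\}$ belongs to $\mathcal{F}_t$. We follow the agent's copy of the state, which executes each step in full, including a step that causes retirement. By Remark \ref{rem:sync}, the server uses the same $\ths$ at the start of each step.

For $t\in\mathcal{T}$, put $\xi_t=\eta_t/\omega_t$ and $h_t=\|x_t\|_{V^{-1}}^2$, with $V$ taken before the update. Then $\tilde y_t=\ip{x_t}{\theta_*}+\xi_t$. The weight $\omega_t\geq1$ is $\mathcal{G}_t$-measurable, so $\xi_t$ is $1$-subgaussian given $\mathcal{G}_t$. The choice of $\omega_t$ also gives $h_t\leq1$ and $\|x_t\|_2\leq L/\sigma$.

Let $V_{\rm f}$ be the final design matrix. By the matrix determinant lemma, the AM--GM inequality for the eigenvalues, Lemma \ref{lem:load}, and \eqref{eq:params},
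\begin{equation}
\prod_{t\in\mathcal{T}}(1+h_t)=\frac{\det V_{\rm f}}{\det V_0}\leq\left(1+\frac{T_jL^2M^2}{\sigma^2db}\right)^d\leq e^b .
\label{eq:det}
\end{equation}

We will use the following coordinates. If $Q$ is positive definite, then $QV$ has the same eigenvalues $\nu_1\geq\cdots\geq\nu_d$ as the symmetric matrices $V^{1/2}QV^{1/2}$ and $Q^{1/2}VQ^{1/2}$. Multiplying an orthonormal eigenbasis of $V^{1/2}QV^{1/2}$ by $V^{-1/2}$ gives a $V$-orthonormal basis $w_1,\ldots,w_d$ with $QVw_i=\nu_iw_i$. In this basis,
\begin{equation}
V^{-1}=\sum_iw_iw_i',\qquad Q=\sum_i\nu_iw_iw_i',\qquad P:=Q-V^{-1}=\sum_i(\nu_i-1)w_iw_i' .
\label{eq:basis}
\end{equation}
At a correction, we take $w_1=w$.

\begin{lemma}[\textbf{Number of Corrections}]
\label{lem:spectrum}
Initially and after each step, all $\nu_i$ lie in $[2,4]$. At each correction, $\nu\in(4,8]$. Moreover, $|\mathcal{K}|\leq3b/2$.
\end{lemma}
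\begin{proof}
Initially, every $\nu_i$ equals $2$. Suppose they lie in $[2,4]$ before a step. Line 2 adds a positive semidefinite matrix of rank at most one to $Q^{1/2}VQ^{1/2}$. Thus no eigenvalue decreases, and by interlacing the new $\nu_2$ is at most the old $\nu_1$, which is at most $4$. Since $h_t\leq1$, we have $V+x_tx_t'\preccurlyeq2V$, so the new $\nu_1$ is at most $8$. If it exceeds $4$, then by \eqref{eq:basis} the correction replaces it by $2$ and leaves the other eigenvalues unchanged. This proves the first two claims.

Each correction multiplies $\det Q$ by $2/\nu<1/2$. Initially $\det Q=2^d/\det V_0$, and at the end $\det Q\geq2^d/\det V_{\rm f}$. By \eqref{eq:det}, $2^{|\mathcal{K}|}\leq e^b$, and $1/\log2<3/2$.
\end{proof}

The proof shows that $\nu_i\geq2$ at all times, including between line 2 and a correction. Hence $V^{-1}\preccurlyeq P$ throughout. Write $u=\theta_*-\tha$ and $\varepsilon=\tha-\ths$, so that the potential \eqref{eq:potential} is $\Phi=\|u\|_V^2+\|\varepsilon\|_{P^{-1}}^2$. With $\varepsilon_{\rm f}$ denoting the final innovation, define
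\[
Z=\|\varepsilon_{\rm f}\|_{V_{\rm f}}^2+\sum_{t\in\mathcal{K}}z_t^2 .
\]

\begin{lemma}[\textbf{Total Size of the Corrections}]
\label{lem:energy}
There is a random variable $W$ with $\E e^{W/2}\leq e^b$ such that $Z/7\leq11b/8+W$.
\end{lemma}
\begin{proof}
Initially, $\Phi=(b/M^2)\|\theta_*\|_2^2\leq b$. We track its changes.

\textbf{Effect of an observation.} Drop the index $t$, and mark the values after line 2 by a subscript $+$. Put
\[
s=\tilde y-\ip x{\tha}=\ip xu+\xi,\qquad \zeta=\frac{s}{\sqrt{1+h}},\qquad v=\frac{V^{-1}x}{\sqrt{1+h}} .
\]
By the Sherman--Morrison formula, $V_+^{-1}=V^{-1}-vv'$ and $sV_+^{-1}x=\zeta v$. Therefore
\[
u_+=u-sV_+^{-1}x,\qquad \varepsilon_+=\varepsilon+\zeta v,\qquad P_+=P+vv' .
\]
Identities \eqref{eq:r1} and \eqref{eq:r2} now give
\[
\|u_+\|_{V_+}^2=\|u\|_V^2+\xi^2-\zeta^2,\qquad
\|\varepsilon_+\|_{P_+^{-1}}^2=\|\varepsilon\|_{P^{-1}}^2+\zeta^2-\frac{(\zeta-v'P^{-1}\varepsilon)^2}{1+v'P^{-1}v}.
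\]
The terms $\zeta^2$ cancel in the sum. Thus line 2 changes $\Phi$ by
\[
X_t=\xi_t^2-\frac{(\xi_t+\mu_t)^2}{D_t},
\]
where
\[
\mu_t=\ip xu-\sqrt{1+h}\;v'P^{-1}\varepsilon,\qquad D_t=(1+h)(1+v'P^{-1}v)
\]
are $\mathcal{G}_t$-measurable. Since $P^{-1}\preccurlyeq V$, we have $v'P^{-1}v\leq v'Vv\leq h$. Hence $1\leq D_t\leq(1+h_t)^2$.

Set $X_t=0$ and $D_t=1$ for $t\notin\mathcal{T}$, and let $W=\sum_{t=1}^TX_t$. Applying Lemma \ref{lem:mgf} conditionally on $\mathcal{G}_T,\mathcal{G}_{T-1},\ldots,\mathcal{G}_1$ in turn gives $\E\big[e^{W/2}\prod_tD_t^{-1/2}\big]\leq1$. By \eqref{eq:det}, $\prod_tD_t^{1/2}\leq e^b$ on every run. Therefore $\E e^{W/2}\leq e^b$.

\textbf{Effect of a correction.} Expand $\varepsilon=\sum_i\alpha_iw_i$, where $\alpha_i=w_i'V\varepsilon$. By \eqref{eq:basis},
\begin{equation}
\|\varepsilon\|_V^2=\sum_i\alpha_i^2,\qquad \|\varepsilon\|_{P^{-1}}^2=\sum_i\frac{\alpha_i^2}{\nu_i-1}.
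\label{eq:coords}
\end{equation}
The correction replaces $(\alpha_1,\nu_1)=(z_t,\nu)$ by $(z_t-\hat z_t,2)$. It leaves $u$, $V$, and the other pairs $(\alpha_i,\nu_i)$ unchanged. Since $\nu\leq8$, it changes $\Phi$ by
\[
(z_t-\hat z_t)^2-\frac{z_t^2}{\nu-1}\leq\frac14-\frac{z_t^2}{7}.
\]

\textbf{Summation.} The final potential $\Phi_{\rm f}$ thus satisfies
\[
\Phi_{\rm f}+\frac17\sum_{t\in\mathcal{K}}z_t^2\leq b+\frac{|\mathcal{K}|}{4}+W\leq\frac{11b}{8}+W .
\]
At the end, all $\nu_i$ are at most $4$, so \eqref{eq:coords} gives $\Phi_{\rm f}\geq\|\varepsilon_{\rm f}\|_{V_{\rm f}}^2/3$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:enc}]
\textbf{Bits.} The codeword of round $t\in\mathcal{K}$ has length
\[
|\hat z_t|+2\leq|z_t|+\frac52\leq\frac{z_t^2}{7}+\frac{17}{4}.
\]
By Lemmas \ref{lem:spectrum} and \ref{lem:energy}, the total length of all codewords, before any truncation, is at most $11b/8+W+51b/8\leq8b+W$. Retirement requires this total to exceed $12b$, and hence requires $W>4b$. By Markov's inequality, this has probability at most $e^{-2b}\,\E e^{W/2}\leq e^{-b}$.

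\textbf{Predictions.} Consider the running ridge loss
\[
F(\theta)=\frac{b}{M^2}\|\theta\|_2^2+\sum_{\text{steps $t$ so far}}(\tilde y_t-\ip{x_t}{\theta})^2 .
\]
Line 2 is the recursive least-squares update, so $F(\theta)=\min F+\|\theta-\tha\|_V^2$. We follow the quantity $F(\ths)=\min F+\|\varepsilon\|_V^2$, which starts at zero. The observation in round $t$ increases it by $(\tilde y_t-\ip{x_t}{\ths})^2=(\rho_t+\xi_t)^2$. By \eqref{eq:coords}, a correction decreases it by $z_t^2-(z_t-\hat z_t)^2\leq z_t^2$. With $F_{\rm f}$ denoting the final loss, we obtain
\[
\sum_{t\in\mathcal{T}}(\rho_t+\xi_t)^2\leq\min F_{\rm f}+Z\leq F_{\rm f}(\theta_*)+Z\leq b+\sum_{t\in\mathcal{T}}\xi_t^2+Z .
\]
That is,
\begin{equation}
\sum_{t\in\mathcal{T}}\rho_t^2+2\sum_{t\in\mathcal{T}}\rho_t\xi_t\leq b+Z .
\label{eq:pred}
\end{equation}
Each $\rho_t$ is $\mathcal{G}_t$-measurable. It is also bounded: at the start of a step, the earlier corrections satisfy $\sum|\hat z|\leq12b$, and their directions satisfy $\|w\|_2\leq M/\sqrt b$. Hence the cross term in \eqref{eq:pred} has mean zero. By Lemma \ref{lem:energy}, $W$ is bounded below, and Jensen's inequality gives $\E W\leq2b$. Thus $\E Z\leq7(11/8+2)b\leq24b$. Taking expectations in \eqref{eq:pred} completes the proof.
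\end{proof}

\subsection{The regret}
\begin{proof}[Proof of Lemma \ref{lem:layer}]
The rounds assigned to the layer are of three kinds. Recall that $r_t\leq1$ by Assumption \ref{ass:main}(i).

Rounds after retirement contribute at most $T_je^{-b}$ in expectation, by Lemmas \ref{lem:load} and \ref{lem:enc}.

A probing step has $h_t=1$. By \eqref{eq:det}, the number of such steps is at most $T_j\wedge(3b/2)\leq2\sqrt{T_jb}$.

Whether round $t$ is a design step is determined by $\mathcal{F}_t$. In such a step, $\omega_t=\sigma$ for every possible action, so $\ip{a_t}{\theta_*-\ths}=\sigma\rho_t$. Lemma \ref{lem:design} gives
\[
\E[r_t\mid\mathcal{F}_t]\leq\frac{2k}{\gamma}+\frac{\gamma\sigma^2}{2}\,\E[\rho_t^2\mid\mathcal{F}_t].
\]
By Lemmas \ref{lem:load} and \ref{lem:enc}, the design steps contribute at most
\[
\frac{2kT_j}{\gamma}+\frac{25}{2}\gamma\sigma^2b=10\sigma\sqrt{kT_jb},
\]
where we used \eqref{eq:params}. Add the three contributions, and use $\sigma,k\geq1$.
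\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\kappa=\log(1+G)$ and $\beta_j=b_j/d$. We have $\kappa\leq\Lambda$ and $d\kappa\geq d\log(1+1/\sqrt d)\geq\log2$. Consequently,
\begin{equation}
b_1\leq8d\kappa+1\leq10d\kappa,\qquad 2d\Lambda\leq b_J\leq(8d\kappa+1)\vee4d\Lambda\leq9d\Lambda .
\label{eq:sizes}
\end{equation}
The layers send at most $12\sum_jb_j\leq24b_J\leq216\,d\Lambda$ bits in total, which proves the last claim of the theorem.

By Lemmas \ref{lem:load} and \ref{lem:layer},
\begin{equation}
R_T\leq12nb_1+12\sum_{j=1}^J\sigma_j\sqrt{kT_jb_j}+\sum_{j=1}^JT_je^{-b_j}.
\label{eq:total}
\end{equation}
The first term is at most $120nd\kappa$.

\textbf{The second term.} We have $b_J\geq d$ and $e^{\beta_J}-1\geq e^{2\Lambda}-1\geq TL^2M^2/d^2$, so $\sigma_J=1$. For $j<J$,
\begin{align*}
\sigma_j\sqrt{kT_jb_j}
&\overset{(a)}{\leq}\sqrt{kTb_j}+\frac{T_jG}{\sqrt{e^{\beta_j}-1}}\\
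&\overset{(b)}{\leq}\sqrt{kTb_j}+48nd\,G\sqrt{\beta_j}\,e^{-\beta_j/4}\\
&\overset{(c)}{\leq}\sqrt{kTb_j}+48nd\kappa\sqrt{\beta_j}\,e^{-\beta_j/8}.
\end{align*}
Step (a) follows from \eqref{eq:params}. Step (b) uses $T_j\leq48nd\beta_j$ and $e^\beta-1\geq\beta e^{\beta/2}$. Step (c) uses $\beta_j\geq8\kappa$, which gives $Ge^{-\beta_j/8}\leq G/(1+G)\leq\kappa$.

Now $\sqrt\beta\,e^{-\beta/8}\leq\sqrt\beta\wedge(3/\sqrt\beta)$, and the $\beta_j$ double from one layer to the next. Summing separately over $\beta_j\leq3$ and $\beta_j>3$, we get
\[
\sum_j\sqrt{\beta_j}\,e^{-\beta_j/8}\leq\frac{2\sqrt3}{1-2^{-1/2}}\leq12 .
\]
Similarly, \eqref{eq:sizes} gives $\sum_j\sqrt{b_j}\leq\sqrt{b_J}/(1-2^{-1/2})\leq11\sqrt{d\Lambda}$. The second term of \eqref{eq:total} is therefore $O(\sqrt{kdT\Lambda}+nd\kappa)$.

\textbf{The third term.} The $b_j$ are distinct positive integers, so
\[
\sum_{j<J}T_je^{-b_j}\leq48n\sum_{i\geq1}ie^{-i}\leq48n=O(nd\kappa).
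\]
Since $b_J\geq2d\Lambda\geq\Lambda+d$, we also have $Te^{-b_J}\leq\sqrt T\,de^{-d}\leq\sqrt T$.

Altogether, $R_T=O(\sqrt{kdT\Lambda}+nd\kappa)$ with an absolute constant. Finally, $nd\kappa\leq d\kappa/B+d\Lambda$. If $d\Lambda\leq T$, then $d\Lambda\leq\sqrt{dT\Lambda}$, and this summand is absorbed. If $d\Lambda>T$, then $R_T\leq T\leq\sqrt{dT\Lambda}$ directly. This proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\subsection{A family of instances}
Put $r=k\wedge(d-1)$, $g=\lfloor(d-1)/r\rfloor$, and $q=gr$. Then
\begin{equation}
k/2\leq r\leq k,\qquad d/2\leq q\leq d-1,\qquad r/q\geq k/d .
\label{eq:rq}
\end{equation}
For the last inequality, note that $r=k$ if $k<d$, and $r=q$ if $k=d$. We work in $\R\times\R^q$, and set any remaining coordinates to zero. Partition $[q]$ into $g$ groups of size $r$.

Call a triple of integers $m,\tau\geq1$ and a real $\Delta\in(0,1]$ \emph{admissible} if
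\begin{equation}
T_0:=mg\tau\leq T\qquad\text{and}\qquad 4^{m-1}\Delta\leq G .
\label{eq:admissible}
\end{equation}
Given such a triple and sign vectors $S_1,\ldots,S_m\in\{\pm1\}^q$, define
\[
\vartheta_\ell=\frac1{\sqrt q}\sum_{p=1}^{\ell}4^{-p}S_p\quad(0\leq\ell\leq m),\qquad \theta_*=M\left(\tfrac12,\ \vartheta_m\right).
\]
Since $\|\vartheta_\ell\|_2\leq1/3$, we have $\|\theta_*\|_2\leq M$.

The first $T_0$ rounds form $m$ consecutive stages. Each stage devotes $\tau$ rounds to each group. In a round of stage $\ell$ devoted to the group $I$, the actions are
\[
a_\ell(w)=\frac{4^\ell\Delta\sqrt q}{5rM}\Big(-2\ip{w}{\vartheta_{\ell-1}},\ w\Big),
\]
where $w\in\R^q$ has entries $\pm1$ on $I$ and $0$ elsewhere. After round $T_0$, the action set is $\{0\}$. Note that the action sets of stages $1,\ldots,\ell$ depend only on $S_{<\ell}=(S_1,\ldots,S_{\ell-1})$.

We check Assumption \ref{ass:main}. The map $a_\ell$ is linear, so each action set has rank at most $r\leq k$. It has at most $2^r$ elements. By \eqref{eq:rq} and \eqref{eq:admissible},
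\[
\|a_\ell(w)\|_2\leq\frac{4^\ell\Delta}{5M}\sqrt{\frac qr}\sqrt{\frac{13}{9}}\leq\frac{4^{m-1}\Delta}{M}\sqrt{\frac dk}\leq L .
\]
The mean rewards are
\begin{equation}
\ip{\theta_*}{a_\ell(w)}=\frac{\Delta}{5r}\sum_{i\in I}w_i\sum_{p=\ell}^m4^{\ell-p}S_{p,i}.
\label{eq:means}
\end{equation}
The inner sum has the sign of $S_{\ell,i}$, and its magnitude lies in $[2/3,4/3]$. Hence the mean rewards within a round differ by at most $8\Delta/15\leq1$. It also follows that each $i\in I$ with $w_i\neq S_{\ell,i}$ adds at least $4\Delta/(15r)$ to the regret of that round.

\begin{lemma}
\label{lem:hard}
Let $(m,\tau,\Delta)$ be admissible, and suppose that either (a) $\tau\Delta^2\leq r^2$, or (b) $B\tau\leq r/2$. Then every policy has $R_T\geq\Delta T_0/40$ on some instance of the family.
\end{lemma}
\begin{proof}
Draw all the signs independently and uniformly, and independently of the policy's seed $U$. Let $w_t$ be the sign vector played in round $t\leq T_0$. For such a round, in stage $\ell$ and with group $I$, put $\pi_{t,i}=\mathbb{P}(w_{t,i}\neq S_{\ell,i})$ for $i\in I$. Let $\bar\pi$ be the average of these $rT_0$ numbers. The regret averaged over the signs is at least $\frac4{15}\Delta T_0\bar\pi$. It therefore suffices to show that $\bar\pi\geq1/10$.

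\textbf{Case (a).} Fix $(\ell,i)$, and condition on all the signs other than $S_{\ell,i}$. The two values of this sign give the same action sets through stage $\ell$. In each stage $p\leq\ell$, the mean rewards differ only in the $\tau$ rounds whose group contains $i$. By \eqref{eq:means}, they differ there by $2\Delta4^{p-\ell}/(5r)$ in absolute value. By the chain rule, the Kullback--Leibler divergence between the two laws of the seed and the history through stage $\ell$ is at most
\[
\frac\tau2\left(\frac{2\Delta}{5r}\right)^2\sum_{p\leq\ell}16^{p-\ell}\leq\frac{32}{375}\cdot\frac{\tau\Delta^2}{r^2}\leq\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. Any guess of $S_{\ell,i}$ made during stage $\ell$ is thus wrong with probability at least $1/4$. Hence $\bar\pi\geq1/4$.

\textbf{Case (b).} Let $Y$ be the string of bits sent in the first $T_0$ rounds. Its length is $\lfloor BT_0\rfloor\leq mq/2$. The chain rule and subadditivity of entropy give
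\[
\sum_{\ell=1}^m\sum_{i=1}^qH(S_{\ell,i}\mid S_{<\ell},Y,U)\geq H(S_1,\ldots,S_m\mid Y,U)\geq mq-\frac{mq}{2}=\frac{mq}{2}.
\]
In stage $\ell$, the vector $w_t$ is a function of $(S_{<\ell},Y,U)$. By Fano's inequality, $h_2(\pi_{t,i})\geq H(S_{\ell,i}\mid S_{<\ell},Y,U)$, where $h_2$ is the binary entropy function. Each pair $(\ell,i)$ is guessed in exactly $\tau$ rounds. Averaging and using the concavity of $h_2$, we get $h_2(\bar\pi)\geq1/2$. Since $h_2<1/2$ on $[0,1/10]$, it follows that $\bar\pi\geq1/10$.
\end{proof}

\subsection{Choice of the parameters}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a policy. It suffices to find, for each of the two terms, an instance whose regret is at least a constant times the minimum of $T$ and that term. The worse of the two instances then proves the theorem.

\textbf{The statistical term.} Let $m_0=1+\lfloor\log_{16}(LM\sqrt T/d)\rfloor$. Then $m_0\geq1\vee\frac{\Lambda-1}{\log16}\geq\Lambda/4$. Choose
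\[
m=m_0\wedge\lfloor T/g\rfloor,\qquad \tau=\lfloor T/(mg)\rfloor,\qquad \Delta=1\wedge\sqrt{rqm/T}.
\]
Since $T\geq g$, we have $m,\tau\geq1$ and $T/2\leq T_0\leq T$. Using $\sqrt m\leq4^{m-1}$, we get
\[
4^{m-1}\Delta\leq16^{m-1}\sqrt{kd/T}\leq G,
\]
so the triple is admissible. Also, $\tau\Delta^2\leq rq/g=r^2$. Lemma \ref{lem:hard}(a) gives an instance with $R_T\geq\Delta T/80$.

If $m=m_0$, then $rqm\geq kd\Lambda/16$ by \eqref{eq:rq}. Otherwise $mg\geq T/2$, and so $\Delta\geq1/\sqrt2$. In both cases,
\begin{equation}
R_T\geq\frac1{320}\left(T\wedge\sqrt{kdT\Lambda}\right).
\label{eq:stat}
\end{equation}

\textbf{The capacity term.} Write $\kappa=\log(1+G)$. If $B>r/2$, then $d\kappa/B\leq2d\Lambda$. In that case $T\wedge(d\kappa/B)\leq T\wedge\sqrt{2dT\Lambda}$, and \eqref{eq:stat} suffices. Suppose therefore that $B\leq r/2$. Let $m_1=1+\lfloor\log_4(1\vee G)\rfloor$, and choose
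\[
\Delta=1\wedge G,\qquad m=m_1\wedge\lfloor T/g\rfloor,\qquad \tau=\left\lfloor\frac{r}{2B}\wedge\frac{T}{mg}\right\rfloor\geq1 .
\]
This triple is admissible, and it satisfies condition (b) of Lemma \ref{lem:hard}. Moreover,
\[
T_0\geq\frac12\left(\frac{m_1q}{2B}\wedge T\right).
\]
This follows from the definition of $\tau$ if $m=m_1$, and from $T_0\geq mg\geq T/2$ otherwise.

Next, $\Delta m_1\geq\kappa/2$. Indeed, for $G\leq1$ we have $\Delta m_1=G\geq\kappa$, and for $G>1$ we have $1+G\leq1+4^{m_1}\leq e^{2m_1}$. Lemma \ref{lem:hard}(b) and $q\geq d/2$ now give an instance with
\[
R_T\geq\frac1{80}\left(\frac{d\kappa}{8B}\wedge\Delta T\right).
\]
If $G\geq1$, then $\Delta T=T$. If $G<1$, then $BT\geq d$ by hypothesis, so $\Delta T=GT\geq d\kappa/B$. In both cases, $R_T\geq\frac1{640}\big(T\wedge(d\kappa/B)\big)$. This completes the proof.
\end{proof}

\begin{remark}[\textbf{Action Sets That Contain the Sphere}]
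\label{rem:sphere}
The bound of order $T\wedge(d/B)$ from \cite{lau} also holds under the assumptions of \cite{mitra}, for $B\leq d/2$. Let every $\A_t$ be the unit ball, and let $\theta_*=S/(2\sqrt d)$ with $S$ uniform on $\{\pm1\}^d$. An action $a$ has regret
\[
\frac12\left(1-\ip{a}{S/\sqrt d}\right)\geq\frac14\left\|a-S/\sqrt d\right\|_2^2\geq\frac1{4d}\,\big|\{i:a_iS_i\leq0\}\big| .
\]
At most $d/2$ bits arrive in the first $T\wedge\lfloor d/(2B)\rfloor$ rounds. By the entropy argument in Lemma \ref{lem:hard}(b), each of these rounds has expected regret at least $1/40$.
\end{remark}

\end{document}
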